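# A short proof of oracle inequalities for weighted group lasso in misspecified Cox models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao, Yan, Zhang and Zhang state oracle inequalities for the weighted group Lasso in misspecified Cox models with random, time-dependent covariates. We give a proof that uses only Hoeffding's lemma, conditioning and convexity. Their statement needs two corrections, and examples show that it is false without them: the sparsity index must account for the weights, and the cone constant must exceed one. With these corrections and at least two groups, we obtain their error bounds at their tuning parameter and confidence level, for every sample size.

**Keywords:** Cox model; Misspecification; Weighted group Lasso; Oracle inequalities; Risk sets; Contraction

## 1 Introduction

Survival studies often record more covariates than subjects, and the covariates often come in groups. The group Lasso of Yuan and Lin [14] can then be applied to the partial likelihood. An oracle inequality bounds the error of the resulting estimator in terms of the active groups.

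For the Lasso in a correctly specified Cox model, Huang et al. [5] use the martingale property of the score, together with a smallness condition on the product of sparsity and tuning parameter. The martingale property is lost under misspecification. Kong and Nan [7] instead compare the partial likelihood with an i.i.d. loss, for time-independent covariates, following van de Geer [12].

Xiao et al. [13, Theorem 4.1] extend this approach to groups and time-dependent covariates. They bound the error of each risk set by a supremum over time. Their argument uses five events, the inequalities of McDiarmid, Dvoretzky–Kiefer–Wolfowitz and Talagrand, and a computation of bracketing numbers.

The supremum over time is unnecessary. The log partial likelihood is an average over risk sets, and the survivors in each risk set form a conditionally i.i.d. sample. Exponential moment bounds can be averaged without any independence, so it suffices to treat one risk set.

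Contributions:

- We prove the corrected theorem from a single exponential moment bound. None of the three inequalities above is used, and neither are entropy bounds or martingales.
- We keep the constants of [13] when there are at least two groups, and remove three of the four terms in its failure probability. For a single group, our threshold for the tuning parameter may be up to six times theirs.
- We give counterexamples to the uncorrected statement.

Sections 2 and 3 describe the model and the assumptions. Section 4 states the results, and Sect. 5 proves them. The counterexamples in Sect. 5.3 are not needed for the proof.

## 2 The Cox partial likelihood

We observe i.i.d. copies $(T_i,\Delta_i,z_i(\cdot))$, $i=1,\dots,n$, of a follow-up time $T$, a failure indicator $\Delta$ and a measurable covariate process $z(t)\in\mathbb R^p$. As in [13], the survival time is continuous and the study runs over $[0,\tau]$. Thus, almost surely, the observed failure times are distinct and smaller than $\tau$. We assume $p_\tau:=P(T\ge\tau)>0$. No model for the hazard is assumed.

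Put
$$R_n(t,\beta)=\frac1n\sum_{j=1}^n1(T_j\ge t)e^{z_j(t)^\top\beta},\qquad R(t,\beta)=\mathrm ER_n(t,\beta).$$
The empirical and expected losses are the convex functions
$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\{\log R_n(T_i,\beta)-z_i(T_i)^\top\beta\},\qquad
\ell(\beta)=\mathrm E\,\Delta\{\log R(T,\beta)-z(T)^\top\beta\}.$$
The target $\beta^*$ minimizes $\ell$; see Struthers and Kalbfleisch [11].

## 3 The estimator and the assumptions

Divide the coordinates into $G_n$ groups with sizes $d_g$ and fixed weights $w_g>0$. The estimator is
$$\hat\beta_n\in\operatorname*{argmin}_\beta\{\ell_n(\beta)+\lambda\Omega(\beta)\},\qquad\Omega(\beta)=\sum_{g=1}^{G_n}w_g\|\beta^g\|_2 .$$
Let $H^*=\{g:\beta^{*g}\ne0\}$. Let $\Sigma=\mathrm E[z(t)z(t)^\top]$, where $t$ is the time at which predictions are made. We assume the following.

- (A.1) Almost surely, $\|z(s)\|_\infty\le L$ for all $s\in[0,\tau]$.
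- (A.2) Both $\beta^*$ and $\hat\beta_n$ lie in a fixed compact convex set $\Theta\subset\{\beta:\|\beta\|_1\le B\}$.
- (A.3) $\nabla^2\ell(\beta)\succeq c_l\Sigma$ on $\Theta$, where $c_l>0$.

Assumption (A.1) is (H.1) of [13], and (A.2) combines (H.2) and (H.3). We take $B$ to bound the whole compact parameter space, which is how it is used in [13, (5.17) and (5.21)]. Our proof also applies to the minimizer over $\Theta$, for which $\hat\beta_n\in\Theta$ is automatic.

Assumption (H.4) of [13] places a conditional Hessian strictly between $c_lz(t)z(t)^\top$ and $c_uz(t)z(t)^\top$. These matrices have rank at most one, so this is impossible for $p\ge2$. The proof in [13] needs only the expectation of the lower bound, which is (A.3).

## 4 Oracle inequalities

### 4.1 The quantity to be controlled

For $r>0$, let $K_r=\{\beta\in\Theta:\Omega(\beta-\beta^*)\le r\}$ and
$$Z(r)=\sup_{\beta\in K_r}\{(\ell-\ell_n)(\beta)-(\ell-\ell_n)(\beta^*)\}.$$
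We examine the objective on the segment from $\beta^*$ to $\hat\beta_n$. Letting $r\to0$ gives the cone condition, and one fixed value of $r$ gives both error bounds. Localization by convexity is standard; see Hjort and Pollard [4] and van de Geer [12].

### 4.2 A bound that holds with high probability

Set
$$\rho=e^{2LB},\qquad\kappa=\frac{L\sqrt{d_{\max}}}{w_{\min}},\qquad\sigma=2+\rho\Big(\frac{11}2-4\sqrt{p_\tau}\Big),\qquad N=2\sqrt e\,p .$$

**Proposition 4.1** *Under (A.1) and (A.2), for all $r>0$ and $s\ge0$,*
$$\mathrm E\exp\{sZ(r)/r\}\le N\exp\{s^2\kappa^2\sigma^2/(2n)\}.$$

By Markov's inequality, a variable with this bound is smaller than
$$\lambda_0(\alpha)=\kappa\sigma\sqrt{\frac{2\log(2N/\alpha)}n}$$
with probability at least $1-\alpha/2$.

For $A>\sqrt2$, the threshold $\lambda_{a1}+\lambda_{a2}+\lambda_{b1}+\lambda_{b2}$ of [13] equals
$$\bar\lambda=\kappa\sqrt{\frac2n}\Big\{(1+2A\rho)\sqrt{\log(2G_n)}+2\sqrt{\log(2p)}+\frac{2A\rho}{p_\tau}\sqrt{\log G_n}\Big\}+\frac{A\rho}{p_\tau}\sqrt{\frac{2\log p}n}.$$
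The failure probability there is $\bar\alpha=2d_{\max}(2G_n)^{-A^2/2}$ plus three nonnegative terms. We may assume $\bar\alpha<1$.

**Proposition 4.2** *We have $\frac43\lambda_0(\bar\alpha)\le\bar\lambda$ if $G_n\ge2$, and $\frac43\lambda_0(\bar\alpha)\le6\bar\lambda$ if $G_n=1$.*

### 4.3 Error bounds under the group stabil condition

Define the cone
$$S(c_0,H^*)=\Big\{\delta:\sum_{g\notin H^*}w_g\|\delta^g\|_2\le c_0\sum_{g\in H^*}w_g\|\delta^g\|_2\Big\}.$$
For $k>0$ and $\varepsilon_n\ge0$, the group stabil condition $GS(c_0,\varepsilon_n,k,H^*)$ of [13] requires
$$\delta^\top\Sigma\delta\ge k\sum_{g\in H^*}\|\delta^g\|_2^2-\varepsilon_n\qquad\text{for all }\delta\in S(c_0,H^*).$$
Replacing $\delta$ by $x\delta$ and letting $x\to\infty$ shows that it then holds with $\varepsilon_n=0$. It is therefore a group version of the restricted eigenvalue condition of Bickel et al. [2].

**Theorem 4.1** *Let $\gamma_w=\sum_{g\in H^*}w_g^2$, $1<c_0\le7$ and $0<\alpha<1$. Assume (A.1)–(A.3) and $GS(c_0,\varepsilon_n,k,H^*)$, and let*
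$$\lambda\ge\frac{c_0+1}{c_0-1}\lambda_0(\alpha).$$
*Then, with probability at least $1-\alpha$, we have $\hat\beta_n-\beta^*\in S(c_0,H^*)$ and*
$$\sum_{g=1}^{G_n}w_g\|\hat\beta_n^g-\beta^{*g}\|_2\le\frac{8\gamma_w\lambda}{kc_l},\qquad
\mathrm E^*\big[z^*(t)^\top(\hat\beta_n-\beta^*)\big]^2\le\frac{28\gamma_w\lambda^2}{kc_l^2},$$
*where $\mathrm E^*$ integrates over an independent copy $z^*$ of $z$. In particular, if $G_n\ge2$ and $c_0=7$, these conclusions hold for each $\lambda\ge\bar\lambda$ with probability at least $1-\bar\alpha$.*

With $\gamma^*=\sum_{g\in H^*}d_g$, the bounds claimed in [13] are
$$\frac{8\gamma^*\lambda}{kc_l}+\frac{c_l\varepsilon_n}{2\lambda}\qquad\text{and}\qquad\frac{32\gamma^*\lambda^2}{kc_l^2}+2\varepsilon_n .\tag{4.1}$$
Theorem 4.1 makes two corrections.

1. **Weights.** If $w_g\le\sqrt{d_g}$ on $H^*$, as for the Lasso and the usual group Lasso, then $\gamma_w\le\gamma^*$ and (4.1) follows. For arbitrary weights, (4.1) is false (Example 5.1).
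2. **Cone.** The statement in [13] has $c_0=1$, because a factor 2 is lost between its displays (5.2) and (5.3). With $c_0=1$, all three conclusions can fail (Example 5.2).

## 5 Proofs

### 5.1 Proof of Theorem 4.1

Put $\theta=(c_0-1)/(c_0+1)\le3/4$ and $r_0=8\gamma_w\lambda/(kc_l)$. By Fatou's lemma, $Z_0=\liminf_{j\to\infty}jZ(1/j)$ also satisfies the bound of Proposition 4.1. Hence, with probability at least $1-\alpha$,
$$Z_0<\theta\lambda\qquad\text{and}\qquad Z(r_0)<\theta\lambda r_0,$$
where the second inequality is omitted if $H^*$ is empty. We work on this event.

We may suppose that $\hat r=\Omega(\hat\beta_n-\beta^*)>0$. Let
$$u=(\hat\beta_n-\beta^*)/\hat r,\qquad a=\sum_{g\in H^*}w_g\|u^g\|_2\in[0,1].$$
For $0<r\le\hat r$, the point $\beta=\beta^*+ru$ lies in $K_r$. By convexity, its penalized loss is at most that of $\beta^*$. The triangle inequality gives $\Omega(\beta^*)-\Omega(\beta)\le ra-r(1-a)$. Using (A.3) and $\nabla\ell(\beta^*)=0$, we obtain
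$$\frac{c_l}2r^2u^\top\Sigma u\le\ell(\beta)-\ell(\beta^*)\le Z(r)+\lambda r(2a-1).\tag{5.1}$$

*Step 1: The cone.* Divide (5.1) by $r=1/j$ and let $j\to\infty$. This gives $2a\ge1-\theta$, that is, $1-a\le c_0a$. Thus $u\in S(c_0,H^*)$. If $H^*$ is empty, this is impossible, so $\hat\beta_n=\beta^*$ and we are done.

*Step 2: Estimation.* The Cauchy–Schwarz inequality and the group stabil condition give $u^\top\Sigma u\ge ka^2/\gamma_w$. If $\hat r\ge r_0$, then (5.1) at $r=r_0$ yields $4a^2<2a-\frac14$. This says $(2a-\frac12)^2<0$, a contradiction. Hence $\hat r<r_0$.

*Step 3: Prediction.* Since $Z$ is nondecreasing, (5.1) at $r=\hat r$ gives
$$(\hat\beta_n-\beta^*)^\top\Sigma(\hat\beta_n-\beta^*)\le\frac2{c_l}\{Z(r_0)+\lambda r_0\}\le\frac{7\lambda r_0}{2c_l}=\frac{28\gamma_w\lambda^2}{kc_l^2}.$$
The last assertion of the theorem follows from Proposition 4.2. □

### 5.2 Proofs of the propositions

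#### 5.2.1 Proof of Proposition 4.1

Fix $r$, and write $K=K_r$, $\eta=\kappa r$, $\mathcal C=[-L,L]^p$ and $\delta=\beta-\beta^*$. For $\beta\in K$ and $v\in\mathcal C$, we have $|v^\top\delta|\le L\|\delta\|_1\le\eta$.

Write $X\in\mathcal G(M,c)$ if $\mathrm Ee^{sX}\le Me^{s^2c^2/2}$ for all $s\ge0$. We use two facts.

**(F1)** If $X\in\mathcal G(M,c)$ and $Y\in\mathcal G(M,c')$, then $X+Y\in\mathcal G(M,c+c')$, whatever their dependence. To see this, put $x=c/(c+c')$ and take expectations in
$$e^{s(X+Y)}\le xe^{sX/x}+(1-x)e^{sY/(1-x)}.$$

**(F2)** Hoeffding's lemma states that a centered variable with values in an interval of length $2c$ belongs to $\mathcal G(1,c)$. Bounding a maximum of $2p$ exponentials by their sum, we get, for independent $V_1,\dots,V_m\in\mathcal C$,
$$\sup_{\beta\in K}\Big|\sum_j(V_j-\mathrm EV_j)^\top\delta\Big|\le\frac\eta L\Big\|\sum_j(V_j-\mathrm EV_j)\Big\|_\infty\in\mathcal G(2p,\eta\sqrt m).$$

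The first lemma extends (F2) to nonlinear functions. Its proof adapts the contraction argument of Ledoux and Talagrand [8, Theorem 4.12]. For vector versions, see Maurer [10] and Lei et al. [9, Theorem E.1].

**Lemma 5.1** (Contraction) *Let $X_1,\dots,X_m$ be i.i.d. Suppose that $h(x,\beta^*)=0$ and that, on $K$,*
$$\nabla_\beta h(x,\beta)=\int v\,q(x,v,\beta)\,\nu_x(dv),$$
*where $0\le q\le1$ and $\nu_x$ is a probability measure on $\mathcal C$. Then*
$$\sup_{\beta\in K}\sum_j\{\mathrm Eh(X_j,\beta)-h(X_j,\beta)\}\in\mathcal G\big(2p,\tfrac32\eta\sqrt m\big).$$

*Proof* Define $\psi$ by $2h(x,\beta)=\int v^\top\delta\,\nu_x(dv)+\psi(x,\beta)$. The first summand is covered by (F2). By (F1), it suffices to prove
$$Y:=\sup_K\sum_j\{\mathrm E\psi(X_j,\beta)-\psi(X_j,\beta)\}\in\mathcal G(2p,2\eta\sqrt m).$$
Take independent copies $X_j'$ and independent uniform signs $\epsilon_j$. Jensen's inequality, symmetry and convexity give
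$$\mathrm Ee^{sY}\le\mathrm E\exp\Big(s\sup_K\sum_j\epsilon_j\{\psi(X_j',\beta)-\psi(X_j,\beta)\}\Big)\le\mathrm E\exp\Big(2s\sup_K\sum_j\epsilon_j\psi(X_j,\beta)\Big).\tag{5.2}$$

Fix $x$, and let $V\sim\nu_x$. Since $|2q-1|\le1$ and $K$ is convex,
$$|\psi(x,\beta)-\psi(x,\beta')|\le\mathrm E|V^\top(\beta-\beta')|,\qquad|\psi(x,\beta)|\le\mathrm E|V^\top\delta|.$$
Let $D$ be any bounded function on $K$. Let $a_1\ge a_2$ be the two numbers $\sup_K\{D(\beta)\pm\psi(x,\beta)\}$, and let $b_1\ge b_2$ be the two numbers $\sup_K\{D(\beta)\pm V^\top\delta\}$. Then
$$a_1=\sup_\beta\{D(\beta)+|\psi(x,\beta)|\}\le\mathrm Eb_1,$$
$$a_1+a_2=\sup_{\beta,\beta'}\{D(\beta)+D(\beta')+|\psi(x,\beta)-\psi(x,\beta')|\}\le\mathrm Eb_1+\mathrm Eb_2 .$$
Since $y\mapsto e^{2sy}$ is increasing and convex, these two inequalities imply
$$e^{2sa_1}+e^{2sa_2}\le e^{2s\mathrm Eb_1}+e^{2s\mathrm Eb_2}\le\mathrm E(e^{2sb_1}+e^{2sb_2}).$$

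Given the $X_j$, draw independent $V_j\sim\nu_{X_j}$. Apply the last inequality for $j=1,\dots,m$ in turn, with $D$ the sum of the other terms. It shows that replacing $\epsilon_j\psi(X_j,\beta)$ by $\epsilon_jV_j^\top\delta$ does not decrease the right side of (5.2). Now apply (F2) to the centered vectors $\epsilon_jV_j$. □

For $v\in\mathcal C$ and a probability measure $\mu$ on $\mathcal C$, put
$$f_\beta(v)=e^{v^\top\beta-LB}\in[1/\rho,1],\qquad F(\mu,\beta)=\log\frac{\mu f_\beta}{\mu f_{\beta^*}}\in[-\eta,\eta],$$
where $\mu f=\int f\,d\mu$.

**Lemma 5.2** (One risk set) *Let $V_1\in\mathcal C$ be fixed, let $V_2,\dots,V_m$ be i.i.d. with law $\mu$, and let $\hat\mu$ be the empirical measure of $V_1,\dots,V_m$. Then*
$$W:=\sup_{\beta\in K}\{F(\mu,\beta)-F(\hat\mu,\beta)\}\in\mathcal G(N,2\rho\eta/\sqrt m).$$

*Proof* For each $\beta$, the mean value theorem gives a measure $\nu$ on the segment between $\hat\mu$ and $\mu$ such that
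$$m\{F(\mu,\beta)-F(\hat\mu,\beta)\}=\sum_{j=1}^m\{\mu\phi-\phi(V_j)\},\qquad\phi=\frac{f_\beta}{\nu f_\beta}-\frac{f_{\beta^*}}{\nu f_{\beta^*}}.$$
Both fractions are at most $\rho$. By the mean value theorem for the exponential, $\phi(v)=c(v)\{v^\top\delta-F(\nu,\beta)\}$ with $0\le c(v)\le\rho$. The expression in braces stays in an interval of length $2\eta$ that contains zero. So the term $j=1$ is at most $2\rho\eta$.

For the other terms, write $\phi=c_1(f_\beta-f_{\beta^*})+c_2f_{\beta^*}$, where
$$0<c_1=\frac1{\nu f_\beta}\le\rho,\qquad|c_2|=\Big|\frac1{\nu f_\beta}-\frac1{\nu f_{\beta^*}}\Big|\le\rho|F(\nu,\beta)|\le\rho\eta .$$
Thus $mW\le2\rho\eta+Y$, with
$$Y=\rho\sup_K\sum_{j\ge2}\{\mu(f_\beta-f_{\beta^*})-(f_\beta-f_{\beta^*})(V_j)\}+\rho\eta\Big|\sum_{j\ge2}\{\mu f_{\beta^*}-f_{\beta^*}(V_j)\}\Big|.$$
Lemma 5.1 applies to the first term, with point masses $\nu_x$ and $q=f_\beta$. Hoeffding's lemma applies to the second. By (F1), $Y\in\mathcal G(2p,(\frac32+\frac12)\rho\eta\sqrt{m-1})$. Finally, $e^x\le\sqrt e\,e^{x^2/2}$ with $x=2\rho\eta s$ gives $mW\in\mathcal G(N,2\rho\eta\sqrt m)$. □

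We now prove the proposition. Let $\mu_t$ be the law of $z(t)$ given $T\ge t$. For a failure $i$, let $\mathcal R_i=\{j:T_j\ge T_i\}$, and let $\hat\mu_i$ be the empirical measure of $z_j(T_i)$, $j\in\mathcal R_i$. Then
$$\log\frac{R(t,\beta)}{R(t,\beta^*)}=F(\mu_t,\beta),\qquad\log\frac{R_n(T_i,\beta)}{R_n(T_i,\beta^*)}=F(\hat\mu_i,\beta).$$
Let $\mathbb P_n$ and $\mathbb P$ denote the sample mean and the expectation. Inserting the i.i.d. loss of Kong and Nan [7] gives $Z(r)\le Z_1+Z_2+Z_3$, where
$$Z_1=\sup_K(\mathbb P_n-\mathbb P)[\Delta z(T)^\top\delta],\qquad Z_2=\sup_K(\mathbb P-\mathbb P_n)[\Delta F(\mu_T,\beta)],$$
$$Z_3=\frac1n\sum_{i:\Delta_i=1}\sup_K\{F(\mu_{T_i},\beta)-F(\hat\mu_i,\beta)\}.$$

By (F2), $Z_1\in\mathcal G(N,\eta/\sqrt n)$. Lemma 5.1 applies to $h=\Delta F(\mu_T,\beta)/\rho$, with $\nu_x=\mu_T$ and $q=\Delta f_\beta/(\rho\,\mu_Tf_\beta)$. Hence $Z_2\in\mathcal G(N,\frac32\rho\eta/\sqrt n)$.

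For $Z_3$, note that distinct failures have risk sets of distinct sizes. Let $W_m$ be the supremum in $Z_3$ belonging to the failure with $|\mathcal R_i|=m$, and let $W_m=0$ if there is none.

Given the data of subject $i$ and the set $\mathcal R_i$, the vectors $z_j(T_i)$, $j\in\mathcal R_i\setminus\{i\}$, are i.i.d. with law $\mu_{T_i}$. This holds because the subjects are independent and the conditioning imposes only $T_j\ge T_i$ on each such $j$. Apply Lemma 5.2 conditionally on each of the disjoint events $\{\Delta_i=1,|\mathcal R_i|=m\}$, $i=1,\dots,n$. Outside their union $e^{sW_m}=1$, so
$$W_m\in\mathcal G(N,2\rho\eta/\sqrt m).$$

Let $\hat p=\mathbb P_n1(T\ge\tau)$. We have $W_m\le2\eta$ for all $m$, and $W_m=0$ for $m\le n\hat p$. Therefore
$$Z_3=\int_0^1W_{\lceil nx\rceil}\,dx\le2\eta|\hat p-p_\tau|+\int_{p_\tau}^1W_{\lceil nx\rceil}\,dx .$$
The first term is in $\mathcal G(N,\eta/\sqrt n)$ by Hoeffding's lemma. The second is a finite sum with nonrandom weights. By (F1), it is in $\mathcal G(N,c)$ with
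$$c=\int_{p_\tau}^1\frac{2\rho\eta}{\sqrt{nx}}\,dx=\frac{4\rho\eta(1-\sqrt{p_\tau})}{\sqrt n}.$$
Adding the four contributions by (F1) gives $Z(r)\in\mathcal G(N,\sigma\eta/\sqrt n)$. □

#### 5.2.2 Proof of Proposition 4.2

Since $p\le d_{\max}G_n$,
$$2\log(2N/\bar\alpha)\le(A^2+2)\log(2G_n)+1.\tag{5.3}$$
Let $G_n\ge2$ and $x=\sqrt2+1/p_\tau$. Then $1\le\frac34\log(2G_n)$ and $2\log G_n\ge\log(2G_n)$. So, in units of $\kappa\sqrt{\log(2G_n)/n}$,
$$\lambda_0(\bar\alpha)\le\sigma\sqrt{A^2+11/4}\le\sigma(2.18+A-\sqrt2),\qquad\bar\lambda\ge3\sqrt2+2A\rho x .$$
The arithmetic–geometric mean inequality gives $4\sqrt{p_\tau}+c/p_\tau\ge3(4c)^{1/3}$. Taking $c=0.97$ and $c=1.5$, and using $\rho\ge1$, we get
$$\sigma\le0.97\rho x+1.42,\qquad\sigma\le1.5\rho x .$$
In the same units, therefore,
$$\lambda_0(\bar\alpha)\le2.18(0.97\rho x+1.42)+1.5\rho x(A-\sqrt2)\le3.1+1.5A\rho x\le\tfrac34\bar\lambda .$$

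If $G_n=1$, the right side of (5.3) is at most $2.73A^2\log2$. The claim then follows from $\sigma\le7.5\rho$ and $\bar\lambda\ge2\sqrt2A\rho\kappa\sqrt{(\log2)/n}$. □

### 5.3 Why the statement must be corrected

Both examples use a correctly specified model with groups of size one. Let $\xi_1,\dots,\xi_p$ be independent uniform signs. For $0\le b<1$, put
$$z_1=\xi_1,\qquad z_j=b\xi_1+\xi_j\quad(j\ge2).$$
The survival time is exponential with rate $e^{\xi_1}$ and is censored at $\tau=1$. Then $\beta^*=(1,0,\dots,0)^\top$. Take $\Theta=\{\|\beta-\beta^*\|_1\le1\}$ and $L=B=2$.

We have $\nabla^2\ell(\beta)=\mathrm E[\Delta V(T,\beta)]$, where $V(t,\beta)$ is the covariance of the law proportional to $f_\beta\,d\mu_t$. On $\Theta$, this law has density at least $e^{-e-8}$ with respect to the law of the centered vector $z$. Hence $V(t,\beta)\succeq e^{-e-8}\Sigma$, and (A.3) holds with an absolute constant $c_l$.

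**Example 5.1** (Weights) Let $b=0$, so that $\Sigma=I$ and $k=1$ for every cone. Take $\lambda=1$ and $w_g=w>2$. Fix $A$, and then $n$, so large that the probability claimed in [13] is positive and $\bar\lambda\le1$ for all such $w$.

Since $\|\nabla\ell_n\|_\infty\le2<\lambda w$, we always have $\hat\beta_n=0\in\Theta$. The estimation error equals $w$, whereas (4.1) does not depend on $w$. So (4.1) fails for large $w$. For $p=1$, this example satisfies all the hypotheses of [13] literally, including the two-sided (H.4).

**Example 5.2** (Cone) Take $w_g=1$, $A=2$, $\varepsilon_n=n^{-2}$ and $\lambda=\bar\lambda=\omega/\sqrt n$. Here $\omega\asymp\sqrt{\log p}$ depends on neither $n$ nor $b$. Choose $b=1-1/\omega$. Since
$$\delta^\top\Sigma\delta=\Big(\delta_1+b\sum_{j\ge2}\delta_j\Big)^2+\sum_{j\ge2}\delta_j^2,$$
the condition $GS(1,\varepsilon_n,k,H^*)$ holds with $k=\omega^{-2}$.

Fix $p$, and let $n\to\infty$. The classical expansion of the partial likelihood ([1]; [4, Sect. 6]) states that, for each $h$,
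$$n\{\ell_n(\beta^*+h/\sqrt n)-\ell_n(\beta^*)\}=-S_n^\top h+\tfrac12h^\top Jh+o_P(1),$$
where $J=\nabla^2\ell(\beta^*)$ and $S_n$ converges in law to $\mathcal N(0,J)$. With $x=h_1+b\sum_{j\ge2}h_j$, we have $h^\top Jh=\pi_1x^2+\pi_2\sum_{j\ge2}h_j^2$ for absolute constants $\pi_1,\pi_2>0$.

By convexity ([4, Lemmas 1 and 2]; compare Knight and Fu [6]), $\sqrt n(\hat\beta_n-\beta^*)$ converges in law to the unique minimizer $h$ of
$$\frac{\pi_1}2x^2-(U_1-\omega)x+\sum_{j\ge2}\Big\{\frac{\pi_2}2h_j^2-U_jh_j+\omega(|h_j|-bh_j)\Big\}.$$
Here $U_1\sim\mathcal N(0,\pi_1)$ and $U_j\sim\mathcal N(0,\pi_2)$, $j\ge2$, are independent. In particular, the minimizers over $\Theta$ and over $\mathbb R^p$ agree with probability tending to one.

The limit satisfies $x=(U_1-\omega)/\pi_1$ and $|h_j|\ge(U_j-1)_+/\pi_2$. Now let $p\to\infty$. By the law of large numbers, $\sum_{j\ge2}|h_j|>cp$ with probability tending to one, for an absolute $c>0$. Also $|x|=O_P(\omega)=o_P(p/\omega)$. Hence, with probability tending to one,
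$$|h_1|\le|x|+b\sum_{j\ge2}|h_j|<\sum_{j\ge2}|h_j|,\qquad\|h\|_1>cp,\qquad h^\top\Sigma h>c^2p .$$
The statement in [13] would give $h\in S(1,H^*)$, $\|h\|_1=O(\omega^3)$ and $h^\top\Sigma h=O(\omega^4)$. So all three conclusions fail with probability close to one when $p$, and then $n$, are large.

Keeping the lower half of (H.4) in its conditional form at the prediction time does not help. Redefine $z(0)=\xi_1(1,b,\dots,b)^\top$ and take $t=0$. The likelihood and $k$ are unchanged, and that lower bound holds almost surely with an absolute constant. The cone and estimation claims still fail.

## 6 Conclusions and future study

The oracle inequalities of [13], once corrected for the weights and the cone, follow by averaging an exponential moment bound over risk sets. The argument requires no regularity of the covariate paths in time and no lower bound on the sample size.

Two questions about constants are not settled here. One is the smallest cone constant that is valid at $\lambda=\bar\lambda$. The other is whether the factor 6 can be removed for a single group.

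## References

1. Andersen, P.K., Gill, R.D.: Cox's regression model for counting processes: a large sample study. Ann. Stat. **10**, 1100–1120 (1982)
2. Bickel, P.J., Ritov, Y., Tsybakov, A.B.: Simultaneous analysis of Lasso and Dantzig selector. Ann. Stat. **37**, 1705–1732 (2009)
3. Cox, D.R.: Regression models and life-tables. J. R. Stat. Soc. B **34**, 187–220 (1972)
4. Hjort, N.L., Pollard, D.: Asymptotics for minimisers of convex processes (1993). arXiv:1107.3806
5. Huang, J., Sun, T., Ying, Z., Yu, Y., Zhang, C.-H.: Oracle inequalities for the lasso in the Cox model. Ann. Stat. **41**, 1142–1165 (2013)
6. Knight, K., Fu, W.: Asymptotics for lasso-type estimators. Ann. Stat. **28**, 1356–1378 (2000)
7. Kong, S., Nan, B.: Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. Stat. Sin. **24**, 25–42 (2014)
8. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
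9. Lei, Y., Yang, T., Ying, Y., Zhou, D.-X.: Generalization analysis for contrastive representation learning (2023). arXiv:2302.12383
10. Maurer, A.: A vector-contraction inequality for Rademacher complexities (2016). arXiv:1605.00251
11. Struthers, C.A., Kalbfleisch, J.D.: Misspecified proportional hazard models. Biometrika **73**, 363–369 (1986)
12. van de Geer, S.: High-dimensional generalized linear models and the lasso. Ann. Stat. **36**, 614–645 (2008)
13. Xiao, Y., Yan, T., Zhang, H., Zhang, Y.: Oracle inequalities for weighted group lasso in high-dimensional misspecified Cox models. J. Inequal. Appl. **2020**, 252 (2020)
14. Yuan, M., Lin, Y.: Model selection and estimation in regression with grouped variables. J. R. Stat. Soc. B **68**, 49–67 (2006)
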